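# How Strong Can the Brew Be? Optimal Prompts for In-Context Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) can be read as knowledge distillation: a prompt turns a frozen attention head into a student that imitates the head's own value map. We ask how good the best prompt of length $N$ is. For Gaussian queries in dimension $d$, we determine its risk up to $o(d)$, for every head with bounded weights, every length and every token-norm budget of order $\sqrt d$. The answer is a convex log-determinant program. It is a lower bound in every finite dimension, and tree-structured prompts attain it asymptotically. For an isotropic head at inverse temperature $\beta$, the risk has a closed form with up to two phase transitions and vanishes at $N=(1+\beta)^{d/2}$. Prompts sampled from the target distribution are exponentially longer or never succeed. For smooth product targets, we show that the critical exponent is the mutual information of a scalar Gaussian channel.

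## 1 Introduction

Large language models adapt to demonstrations in their input without changing their weights. One line of theory explains this by identifying an attention layer with a gradient step on a hidden reference model [DSD+23, RL24]. Li, Liu and Li [LLL25] observed that the step can be taken on a knowledge distillation (KD) loss. The teacher is the value map $x\mapsto W^Vx$, the demonstrations are the distillation set, and the student's prediction is the attention output. They propose choosing demonstrations whose distribution is close to the target in maximum mean discrepancy (MMD).

This view supplies an objective for prompts, and so raises a question: *what is the least distillation risk that $N$ demonstrations can achieve, and which demonstrations achieve it?* Earlier work gives convergence rates for sampled prompts [BB25, BLPV25] and bounds for compressing a given context [LAK26, HAP+26]; Appendix A has details. To our knowledge, none of it identifies the optimum over all prompts, even at the level of the exponent of $N$.

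The obstacle is that one cannot choose how a prompt is read. Each token is both a key and a value, and the frozen softmax decides which tokens answer a query. We show that, in high dimension, this restriction amounts to one pair of matrix inequalities.

We make two contributions. First, we determine the optimal risk for Gaussian targets. The head may be singular and its matrices need not be symmetric or commute. Second, we derive explicit risk curves and critical lengths, compare them with sampled prompts, and extend the critical length to non-Gaussian targets. For example, with identity weights and standard Gaussian queries, $2^{d/2}$ designed tokens achieve vanishing relative risk. Tokens sampled from the target need length $e^{d/2}$.

## 2 Preliminary

### 2.1 In-Context Distillation: Definitions and Setup

Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $\operatorname{Ent}$ is differential entropy.

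**Teacher and Student.** Put $M=(W^K)^\top W^Q$, with the temperature absorbed, and $V=W^V$. Both are $d\times d$ matrices. A prompt is a list $X_D=[x_1,\dots,x_N]$ of vectors in $\mathbb R^d$, with repetitions allowed. For $h\in\mathbb R^d$, set
$$p_i(h)=\frac{e^{\langle x_i,h\rangle}}{\sum_j e^{\langle x_j,h\rangle}},\qquad A(h)=\sum_i p_i(h)\,x_i .$$
The *attended token* $X$ equals $x_i$ with probability $p_i(h)$, so $A(h)=\mathbb E[X\mid h]$.

The teacher is $f_T(q)=Vq$. Let $\phi$ be the feature map of the softmax kernel and $D'$ the softmax partition function. The one-step distilled weight of [LLL25, Theorem 3.1] is $W_0=\frac1{D'}W^VX_D\phi(W^KX_D)^\top$, and the student predicts
$$f_S(q)=W_0\,\phi(W^Qq)=VA(Mq).$$
Section 4 of [LLL25] replaces $1/D'$ by a constant. We keep it, so that the student is the actual output of the head attending to the demonstrations.

**Optimal Risk.** For a target distribution $\mathcal D$, let
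$$\mathcal L(X_D)=\mathbb E_{q\sim\mathcal D}\|f_S(q)-f_T(q)\|^2 .$$
We write $\mathcal L^\star(N,\rho)$ for its infimum over prompts with at most $N$ tokens, all satisfying $\|x_i\|^2\le\rho d$. The value $\rho=\infty$ is allowed.

Except in Theorem 4.4, the target is $\mathcal D=\mathcal N(0,\Sigma)$. Write $q=\Sigma^{1/2}g$ with $g$ standard Gaussian, and put
$$B=M\Sigma^{1/2},\qquad H=BB^\top,\qquad T=V\Sigma^{1/2}.$$
Then $\mathcal L=\mathbb E\|VA(Bg)-Tg\|^2$. Section 3 never uses the form of $T$, so it covers every linear teacher.

### 2.2 Connection Between Attention and Gaussian Channels

Call a pair of symmetric matrices $(C,S)$ *admissible* if $0\preceq C\preceq S$. Its *test channel* is
$$X^\circ=CBg+S^{1/2}\xi,$$
where $\xi$ is an independent standard Gaussian. The second moment of $X^\circ$ is $\Gamma=S+CHC$. With $S^+$ the pseudoinverse, define
$$\begin{aligned}
\mathsf D&=\|VCB-T\|_F^2+\operatorname{tr}\big(V(S-C)V^\top\big),\\
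\mathsf P&=\operatorname{tr}\Gamma,\\
\mathsf I&=I(g;X^\circ)=\tfrac12\log\det\big(\mathrm{Id}+B^\top CS^{+}CB\big),
\end{aligned}$$
and
$$\Phi(R,\rho)=\inf\{\mathsf D:\ 0\preceq C\preceq S,\ \ \mathsf I\le R,\ \ \mathsf P\le\rho d\}.\tag{1}$$

We use three standard tools.

**Lemma 2.1 (Gaussian Extremality and Convexity).**
**(a)** If $(C,S)$ is admissible and a random vector $X$ has $\mathbb E[Xg^\top]=CB$ and $\mathbb E[XX^\top]=\Gamma$, then $I(g;X)\ge\mathsf I$.
**(b)** In the coordinates $(C,\Gamma)$, the admissible set is convex, $\mathsf D$ and $\mathsf P$ are affine, and $\mathsf I$ is convex.

*Proof.* (a) Write $\mathbb E[g\mid X^\circ]=\Theta X^\circ$. Gaussians maximize entropy for given second moments, so
$$\operatorname{Ent}(g\mid X)\le\operatorname{Ent}(g-\Theta X)\le\operatorname{Ent}(g-\Theta X^\circ)=\operatorname{Ent}(g\mid X^\circ).$$

(b) Admissibility means $C\succeq0$ and $\Gamma\succeq C+CHC$, and $C\mapsto CHC$ is matrix convex. Also,
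$$\mathsf D=\operatorname{tr}\big(V(\Gamma-C)V^\top\big)-2\langle VCB,T\rangle_F+\|T\|_F^2.\tag{2}$$
Finally, choose between two test channels with an independent coin. This averages their moments, and the information is at most the average information. Part (a) then gives convexity of $\mathsf I$. ∎

**Lemma 2.2 (Stein's Identity for Attention).** If $h=Bg$ and $C=\mathbb E\operatorname{Cov}(X\mid h)$, then $\mathbb E[Xg^\top]=CB$ and $\mathbb E[Xh^\top]=CH$.

*Proof.* The map $A$ is bounded and its Jacobian is $\operatorname{Cov}(X\mid h)$. Integrate by parts in $g$. ∎

**Lemma 2.3 (Talagrand's Transport Inequality [Tal96]).** For every probability measure $\nu$ on $\mathbb R^d$ and every $v\in\mathbb R^d$,
$$W_2^2\big(\nu,\mathcal N(v,\mathrm{Id})\big)\le2\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(v,\mathrm{Id})\big).$$

## 3 Optimal Prompts and Rate–Distortion

We first show that every prompt defines an admissible pair. We then show that every admissible pair is nearly realized by a prompt, and combine the two statements.

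### 3.1 Prompts as Channels

**Theorem 3.1 (Lower Bound for Every Prompt).** For every head and all $d$, $N$ and $\rho$,
$$\mathcal L^\star(N,\rho)\ge\Phi(\log N,\rho).$$

*Proof.* Fix a prompt and let $C=\mathbb E\operatorname{Cov}(X\mid g)$. By Lemma 2.2, the residual $e=A(Bg)-CBg$ satisfies $\mathbb E[eg^\top]=0$. Put $S=C+\mathbb E[ee^\top]$.

Then $(C,S)$ is admissible, $\mathbb E[XX^\top]=\Gamma$, and $\mathcal L(X_D)=\mathsf D$ exactly. Moreover $\mathsf P=\mathbb E\|X\|^2\le\rho d$. Since $X$ takes at most $N$ values, Lemma 2.1 gives $\mathsf I\le I(g;X)\le\log N$. ∎

The matrix $C$ has two roles here. It is the slope of the student, and it is the variance that softmax averaging removes from the attended token.

### 3.2 Channels as Prompts

In this subsection, $\kappa\ge1$ and $\|B\|,\|V\|,\|T\|\le\kappa$.

**Lemma 3.1 (Regularization).** For every $\delta>0$ there is $a=a(\kappa,\delta)$ with the following property. Any admissible pair with $\mathsf P\le\kappa d$ can be replaced by an admissible pair with $a^{-1}\mathrm{Id}\preceq S\preceq a\,\mathrm{Id}$, increasing each of $\mathsf D,\mathsf P,\mathsf I$ by at most $\delta d$.

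*Proof.* See Appendix B. ∎

**Theorem 3.2 (Realization by a Tree Prompt).** Suppose that **(i)** $(C,S)$ is admissible with $\mathsf P\le\kappa d$, and **(ii)** $\delta>0$ and $d\ge d_0(\kappa,\delta)$. Then some prompt satisfies
$$\log N\le\mathsf I+\delta d,\qquad\max_i\|x_i\|^2\le\mathsf P+\delta d,\qquad\mathcal L(X_D)\le\mathsf D+\delta d .$$

*Sketch of proof.* Group the directions by the eigenvalues $\alpha_1<\dots<\alpha_\ell\le1$ of $S^{-1/2}CS^{-1/2}$. The tokens are the leaves of a random tree whose $l$-th level fixes the $l$-th group of coordinates. The branching numbers follow the chain rule for mutual information.

Counting the nodes at depth $l$ bounds the divergence between the attended token and the test channel on the first $l$ groups. We add these bounds with weights $1/\alpha_l-1/\alpha_{l+1}$. The unknown terms combine into the log partition function, which a second-moment argument bounds from below. The divergence is therefore $o(d)$, and Lemmas 2.2 and 2.3 give the risk. The complete proof is in Appendix C. ∎

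### 3.3 The Optimal Distillation Risk

**Theorem 3.3 (Optimal Risk of In-Context Distillation).** For every $\kappa\ge1$ there is a sequence $\varepsilon_d\to0$ with the following property. Suppose that

**(i)** $\|B\|,\|V\|,\|T\|\le\kappa$;

**(ii)** either $1/\kappa\le\rho\le\kappa$, or $\rho=\infty$ and $\|B^{-1}\|,\|V^{-1}\|\le\kappa$.

Then, for every $N\ge1$,
$$\Phi(\log N,\rho)\ \le\ \mathcal L^\star(N,\rho)\ \le\ \Phi(\log N,\rho)+\varepsilon_d\,d .$$

*Proof.* Only the upper bound remains. First let $\rho$ be finite. Fix $\eta\in(0,1)$, put $R=\log N$, and take a feasible pair in (1) with $\mathsf D\le\Phi(R,\rho)+\eta$.

*Step 1: Long prompts.* Suppose $R\ge\eta^2d$. The zero pair has $\mathsf I=\mathsf P=0$ and $\mathsf D=\|T\|_F^2\le\kappa^2d$. By Lemma 2.1, multiplying $(C,\Gamma)$ by $1-\eta$ raises $\mathsf D$ by at most $\eta\kappa^2d$ and gives
$$\mathsf I\le R-\eta^3d,\qquad\mathsf P\le\rho d-\eta d/\kappa .$$
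Apply Theorem 3.2 with $\delta=\eta^3/\kappa$.

*Step 2: Short prompts.* Suppose $R<\eta^2d$. If $s_j$ are the eigenvalues of $B^\top CS^+CB$, then
$$\mathbb E\big\|\mathbb E[g\mid X^\circ]\big\|^2=\sum_j\frac{s_j}{1+s_j}\le2\mathsf I .$$
Hence
$$\langle VCB,T\rangle_F=\mathbb E\big\langle VX^\circ,\,T\,\mathbb E[g\mid X^\circ]\big\rangle\le\kappa^2\sqrt{2\mathsf P\mathsf I}=O_\kappa(\eta d).$$
So $\mathsf D\ge\|T\|_F^2-O_\kappa(\eta d)$. The prompt consisting of one zero token has risk $\|T\|_F^2$.

In both cases the excess risk is $O_\kappa(\eta d)$ once $d\ge d_0(\kappa,\eta)$, and $\eta$ is arbitrary.

*Step 3: Unbounded tokens.* Suppose $B^{-1}$ and $V^{-1}$ are bounded. Every pair with $\mathsf D\le\|T\|_F^2$ has $\|C\|_F^2+\operatorname{tr}(S-C)=O_\kappa(d)$, and hence $\mathsf P\le\kappa'd$ for some $\kappa'(\kappa)\ge\kappa$. Thus $\Phi(R,\infty)=\Phi(R,\kappa')$, and the finite case applies. ∎

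**Discussion.** An optimization over exponentially many tokens reduces to a convex program in two $d\times d$ matrices. The condition $0\preceq C\preceq S$ came from one integration by parts, yet at scale $d$ it is the only restriction that the frozen softmax imposes. The error term is negligible whenever the teacher's energy $\|T\|_F^2$ is of order $d$.

## 4 The Impact of Prompt Length and Prompt Distribution

We now evaluate (1) and compare it with prompts obtained by sampling.

**Theorem 4.1 (Risk Curve of an Isotropic Head).** Let $\Sigma=V=\mathrm{Id}$ and $M=\beta\,\mathrm{Id}$, with $\beta>0$ fixed. Put $n=N^{2/d}\ge1$ and
$$\Phi_\beta(n)=\begin{cases}
1-\left(1+\dfrac1{2\beta}\right)^2\left(1-\dfrac1n\right),& n\le\beta+\tfrac12,\\[2mm]
\left(\dfrac{\beta+1-n}{\beta}\right)^2,&\beta+\tfrac12\le n\le\beta+1,\\[2mm]
0,& n\ge\beta+1 .
\end{cases}$$
Then $\Phi_\beta(n)\le\mathcal L^\star(N,\infty)/d\le\Phi_\beta(n)+o(1)$, uniformly in $N$.

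*Proof.* *Step 1: Reduce to scalars.* Average $(C,\Gamma)$ over conjugation by signed permutations. By Lemma 2.1, we may take $C=(m/\beta)\mathrm{Id}$ and $\Gamma=\gamma\,\mathrm{Id}$ with $m\ge0$. The program becomes
$$\min\ \gamma-(2+1/\beta)m+1\quad\text{subject to}\quad\gamma\ge m^2+m/\beta,\qquad(1-1/n)\gamma\ge m^2.\tag{3}$$
For $n=1$ its value is $1$.

*Step 2: Minimize.* Let $n>1$ and take the least feasible $\gamma$. For $m\le m_0=(n-1)/\beta$, the first constraint binds and the objective is $(1-m)^2$. For $m\ge m_0$, the second binds and the objective is a parabola with vertex $m_1=(1-1/n)(1+1/(2\beta))$.

If $m_0\ge1$, the minimum is zero. Otherwise it is attained at $\max\{m_0,m_1\}$, and $m_1\ge m_0$ exactly when $n\le\beta+\frac12$. Substitute and apply Theorem 3.3. ∎

**Discussion.** In the first phase, which is nontrivial only for $\beta>\frac12$, the optimal student has a nonlinear residual of squared size proportional to $d$. In the second phase $C=S$, and the student is asymptotically the shrunken teacher $q\mapsto m_0q$.

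An output restricted to $N$ values, such as hard attention, has relative risk at least $1/n$ by Shannon's bound. Taking $m=1-1/n$ in (3) shows that $\Phi_\beta(n)<1/n$ for all $n>1$.

The lower bound also applies at practical sizes. For $d=128$ and $\beta=1$, every prompt of a million tokens has relative risk above $0.56$. Token norms matter too. For $\beta=\rho=1$, the extra constraint $\gamma\le1$ forces $m^2+m\le1$, so the relative risk exceeds $0.14$ at every length.

**Theorem 4.2 (Critical Length for Tied Heads).** Assume that **(i)** $M$ is symmetric positive definite, as when $W^Q=W^K$ is invertible, and **(ii)** $M,\Sigma,V$ and their inverses have norm at most $\kappa$. Put
$$R_c=\tfrac12\log\det\big(\mathrm{Id}+\Sigma^{1/2}M\Sigma^{1/2}\big).$$
Then, with $c_1,c_2>0$ depending only on $\kappa$,
$$c_1\frac{(R_c-\log N)_+^2}{d}\ \le\ \mathcal L^\star(N,\infty)\ \le\ c_2\frac{(R_c-\log N)_+^2}{d}+o(d).$$

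*Proof.* *Step 1: Upper bound.* For $\tau\in[0,1]$, the pair $C=S=(1-\tau)M^{-1}$ has $\mathsf D=\tau^2\|T\|_F^2$ and
$$\mathsf I=\tfrac12\log\det\big(\mathrm{Id}+(1-\tau)\Sigma^{1/2}M\Sigma^{1/2}\big)\le R_c-c\tau d$$
for some $c(\kappa)>0$. Take $\tau=\min\{1,(R_c-\log N)_+/(cd)\}$ and apply Theorem 3.3.

*Step 2: Lower bound.* For the pair with $\tau=0$, let $\Theta$ be the regression matrix of $g$ on $X^\circ$ and $\Omega$ the residual covariance. Both $\|\Theta\|$ and $\|\Omega^{-1}\|$ are $O_\kappa(1)$. Bounding entropy by cross-entropy gives, for any prompt,
$$\log N\ge I(g;X)\ge\operatorname{Ent}(g)-\tfrac12\log\det(2\pi\Omega)-\tfrac12\,\mathbb E\big\|\Omega^{-1/2}(g-\Theta X)\big\|^2 .$$
The right side is affine in the prompt's $(C,\Gamma)$, with coefficient matrices of bounded norm. It equals $R_c$ at the pair with $\tau=0$.

A prompt of risk $\mathcal L$ has $\|C-M^{-1}\|_F^2+\operatorname{tr}(S-C)=O_\kappa(\mathcal L)$. Its $(C,\Gamma)$ is therefore within $O_\kappa(\sqrt{d\mathcal L}+\mathcal L)$ of that pair in trace norm. Hence $R_c-\log N\le O_\kappa(\sqrt{d\mathcal L}+\mathcal L)$. Since $R_c=O_\kappa(d)$, the claim follows. ∎

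**Theorem 4.3 (Risk of Sampled Prompts).** In the setting of Theorem 4.1, draw $N=\lfloor e^{rd}\rfloor$ tokens independently from $\mathcal N(0,s\,\mathrm{Id})$, with $r,s>0$ fixed. Then
$$\frac{\mathbb E\,\mathcal L(X_D)}d\longrightarrow(1-m)^2+s-\frac m\beta,\qquad m=\min\{\sqrt{2rs},\,s\beta\}.$$

*Proof.* By (2) and Lemma 2.2,
$$\mathcal L=\mathbb E\|X\|^2-(2+1/\beta)\,\mathbb E\langle X,g\rangle+d.$$
The variables $\zeta_i=\langle x_i,g\rangle/(\sqrt s\,\|g\|)$ are i.i.d. standard normal and independent of $g$. The scores are $b_d\sqrt d\,\zeta_i$, where $b_d=\beta\sqrt s\,\|g\|/\sqrt d\to\beta\sqrt s$ in probability.

We use the free energy of the random energy model ([Der81]; [Bov06, Chapter 9]). For $b>0$, in probability,
$$\frac1d\log\sum_ie^{b\sqrt d\,\zeta_i}\longrightarrow\begin{cases}r+b^2/2,&b\le\sqrt{2r},\\ b\sqrt{2r},&b\ge\sqrt{2r}.\end{cases}$$
The convergence is locally uniform by convexity, and the limit has derivative $\min\{b,\sqrt{2r}\}$. A Chernoff bound then shows that the attended value of $\zeta_i/\sqrt d$ tends to $m/\sqrt s$ in probability. It also converges in $L^2$, since $\mathbb E\max_i\zeta_i^4=O(d^2)$.

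Given $g$, the token components orthogonal to $g$ are independent of the scores. Hence $\mathbb E\langle X,g\rangle/d\to m$ and $\mathbb E\|X\|^2/d\to s+m^2$. ∎

**Discussion.** The limit vanishes exactly when $s=1/\beta$ and $r\ge\beta/2$. Isotropic Gaussian sampling thus needs length $e^{\beta d/2}$, against $(1+\beta)^{d/2}$ for a designed prompt.

Minimizing MMD selects the target itself, $s=1$, which has positive limiting risk at every rate unless $\beta=1$. Even at $\beta=1$, its relative risk at length $2^{d/2}$ tends to about $0.195$, while the optimum tends to zero. So, for the normalized attention output, matching the target distribution does not give the best prompt.

**Theorem 4.4 (Critical Length Beyond Gaussian Targets).** Assume that **(i)** $V=\mathrm{Id}$ and $M=\beta\,\mathrm{Id}$ with $\beta>0$ fixed, and **(ii)** the coordinates of $q$ are i.i.d. with a fixed positive $C^1$ density of finite variance and finite Fisher information. With $\xi_1$ an independent standard normal, put
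$$r_c=I\big(q_1;\,q_1+\beta^{-1/2}\xi_1\big).$$
Then $\mathcal L^\star(\lfloor e^{rd}\rfloor,\infty)/d$ tends to zero if $r>r_c$, and has positive lower limit if $0\le r<r_c$.

*Sketch of proof.* A one-level tree gives the upper bound. For the converse, freeze all query coordinates but one. The matching coordinate of the attended token follows an exponential family whose mean function is nearly the identity. This forces the family to be nearly Gaussian, so each coordinate carries information about $r_c$. The complete proof is in Appendix D. ∎

**Discussion.** Gaussian inputs maximize $r_c$ at a given variance. They are therefore the hardest of these targets to distill.

## 5 Discussion and Future Work

We determined how well one frozen head can distill its value map through a prompt of a given length. The optimum is a rate–distortion function in which softmax averaging both constrains the channel and lowers the distortion.

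The matching upper bounds are asymptotic, use a random construction, and allow arbitrary embedding vectors. The lower bounds also hold for any discrete vocabulary. For non-Gaussian product targets we found the critical length, but not the curve below it. That curve remains open, as does the case of several heads or layers sharing one prompt.

## A Related Works

**Long sampled prompts.** Attention over a Gaussian token distribution is affine [CACP25]. Finite-sample convergence to the infinite-prompt limit is studied in [BB25, BLPV25], and sharp rates for Gaussian self-attention in [Yan26]. These works sample the tokens, whereas we optimize them. Theorem 4.3 is a routine random energy calculation, like those used for associative memories in [LM24], and serves as a baseline.

**Designed and compressed prompts.** Universal approximation by prompting is proved in [PTB24, HL26]. Nearly optimal coresets for bounded queries appear in [LAK26], and minimax cache compression rates, up to constant factors, in [HAP+26]. Our teachers are more special, being linear. For them, Theorem 3.3 gives the leading constant of the risk for each individual head.

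**Source coding with a prescribed encoder.** The closest information-theoretic problem is mismatched rate–distortion [Lap97]. There, one codeword is selected by a fixed metric and judged by another. Kanabar and Scarlett [KS22] applied superposition codes to it, and our tree is a multilevel code of that kind. The tree also resembles the generalized random energy model [Der85]. Attention returns an average of codewords, which produces the term $S-C$ in the risk, the constraint $C\preceq S$, and vanishing risk at finite rate.

**Other techniques.** The one-level construction is related to the likelihood encoder [SCP16]. Encoding weights by repeating tokens is a known device, used for example in [SZT26].

## B Proof of Lemma 3.1

Implied constants depend only on $\kappa$. It suffices to obtain increases of $O(\delta d)$ for small $\delta$. Denote the original values by $\mathsf D_0,\mathsf P_0,\mathsf I_0$, and note that $\mathsf D_0=O(d)$.

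First mix in the pair $(C,S)=(\mathrm{Id},\mathrm{Id})$ with weight $\delta$, in the coordinates of Lemma 2.1. This costs $O(\delta d)$ in each functional and ensures $C\succeq\delta\,\mathrm{Id}$. Put $U=S-C$.

**Step 1: Combine risk and norm.** Fix $\theta\in[0,1]$ and let $\lambda=1-\theta+\delta$. Define
$$\hat V=\begin{pmatrix}\sqrt\theta\,V\\ \sqrt\lambda\,\mathrm{Id}\end{pmatrix},\qquad\hat T=\begin{pmatrix}\sqrt\theta\,T\\0\end{pmatrix},\qquad G=\hat V^\top\hat V\succeq\delta\,\mathrm{Id}.$$
Then
$$\theta\mathsf D+\lambda\mathsf P=\|\hat VCB-\hat T\|_F^2+\operatorname{tr}(GU)+\lambda\operatorname{tr}C=O(d).\tag{4}$$

**Step 2: Bound $C$.** Set
$$\Pi=(\mathrm{Id}+\delta^2CG)^{-1},\qquad C'=\Pi C=(C^{-1}+\delta^2G)^{-1},\qquad U'=\Pi U\Pi^\top .$$
Then $C'\preceq C$ and $\frac\delta2\mathrm{Id}\preceq C'\preceq\delta^{-3}\mathrm{Id}$. We have $\hat V\Pi=\hat\Pi\hat V$, where $\hat\Pi=(\mathrm{Id}+\delta^2\hat VC\hat V^\top)^{-1}$ is a symmetric contraction with
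$$\|\mathrm{Id}-\hat\Pi\|_F^2\le\delta^2\operatorname{tr}(GC)=O(\delta^2d).$$
Consequently $\operatorname{tr}(GU')\le\operatorname{tr}(GU)$, and
$$\hat VC'B-\hat T=\hat\Pi(\hat VCB-\hat T)-(\mathrm{Id}-\hat\Pi)\hat T.$$
Passing to $(C',C'+U')$ therefore raises (4) by $O(\delta d)$ at most.

Also $\Pi C\Pi^\top=C'C^{-1}C'\preceq C'$. The new test channel is thus $\Pi X^\circ$ plus independent Gaussian noise, so $\mathsf I$ does not increase.

**Step 3: Bound $U$.** We have $\operatorname{tr}U'=O(d/\delta)$. Set to zero the eigenvalues of $U'$ exceeding $\delta^{-3}$, of which there are $O(\delta^2d)$. This does not increase (4).

The matrix $B^\top C'(C'+U')^{-1}C'B$ increases by a positive semidefinite matrix of rank $O(\delta^2d)$ and norm at most $\|B^\top C'B\|\le\kappa^2\delta^{-3}$. So $\mathsf I$ increases by $O(\delta^2d\log(1/\delta))=O(\delta d)$.

**Step 4: Separate.** Put $a=2\delta^{-3}+\kappa^2\delta^{-6}$. For a suitable $c=c(\kappa)$, the resulting pair lies in the convex set
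$$\mathcal K=\{\text{admissible }(C,\Gamma):\ C\succeq\tfrac\delta2\mathrm{Id},\ \ \Gamma\preceq a\,\mathrm{Id},\ \ \mathsf I\le\mathsf I_0+c\delta d\}$$
and satisfies $\theta(\mathsf D-\mathsf D_0)+(1-\theta)(\mathsf P-\mathsf P_0)<c\delta d$.

Such a point exists for every $\theta$. The image of $\mathcal K$ under the affine map $(\mathsf D-\mathsf D_0,\mathsf P-\mathsf P_0)$ is convex and cannot be separated from the open quadrant $(-\infty,c\delta d)^2$, so it meets the quadrant. Since $C\preceq S\preceq\Gamma$, this proves the lemma. ∎

## C Complete Proof of Theorem 3.2

By Lemma 3.1, we may assume $a^{-1}\mathrm{Id}\preceq S\preceq a\,\mathrm{Id}$. Fix a small $\epsilon>0$ with $1/\epsilon$ an integer. Constants in $O(\epsilon d)$ depend only on $\kappa$ and $a$. Terms $o(\cdot)$ are uniform in the matrices as $d\to\infty$ with $\kappa,a,\epsilon$ fixed.

**Step 1: Perturb and change coordinates.** Move each eigenvalue of $\Lambda=S^{-1/2}CS^{-1/2}$ by at most $\epsilon$ into $\{\epsilon,2\epsilon,\dots,1\}$, and redefine $C=S^{1/2}\Lambda S^{1/2}$. Let $z$ be another independent standard Gaussian, and set
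$$h=Bg+\epsilon z,\qquad H_\epsilon=H+\epsilon^2\mathrm{Id},\qquad X^\circ=Ch+S^{1/2}\xi.$$
The matrices have changed by $O(\epsilon)$ in norm. Hence $I(h;X^\circ)=\mathsf I+O(\epsilon d)$ and $\mathsf P_\epsilon:=\mathbb E\|X^\circ\|^2=\mathsf P+O(\epsilon d)$.

Write tokens as $x=S^{1/2}y$ and put $u=S^{1/2}h$. The scores become $\langle y,u\rangle$ and the channel becomes $Y=\Lambda u+\xi$. Let $\alpha_1<\dots<\alpha_\ell\le1$ be the distinct eigenvalues of $\Lambda$, so $\ell\le1/\epsilon$. Write $y_j,u_j$ for components in the $j$-th eigenspace, and $y_{\le l}=(y_1,\dots,y_l)$.

**Step 2: Define typical tokens.** Let $p$ denote densities under the law of $(u,Y)$, and $\varphi$ the standard Gaussian density. Define
$$i_l(y,u)=\log\frac{p(y_{\le l}\mid u)}{p(y_{\le l})}=\sum_{j\le l}\Big(\alpha_j\langle y_j,u_j\rangle-\tfrac12\alpha_j^2\|u_j\|^2\Big)-\psi_l(y),\tag{5}$$
where $\psi_l(y)=\log\big(p(y_{\le l})/\varphi(y_{\le l})\big)$. The numbers $R_l=\mathbb E\,i_l(Y,u)=I(u;Y_{\le l})$ are nondecreasing. Put $R_0=0$, $\mu=\mathbb E\langle Y,u\rangle$ and $t=d^{3/4}$. Define
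$$\begin{aligned}
\mathcal T&=\{y:\ \|S^{1/2}y\|^2\le\mathsf P_\epsilon+t,\ \ \psi_l(y)\le\mathbb E\psi_l(Y)+t\ \text{ for all }l\},\\
\mathcal G&=\{(y,u):\ y\in\mathcal T,\ \ \langle y,u\rangle\ge\mu-t,\ \ i_l(y,u)\le R_l+t\ \text{ for all }l\}.
\end{aligned}$$
At $(Y,u)$, each quantity tested here is a constant plus a quadratic form of bounded operator norm in $(g,z,\xi)$. Its variance is $O(d)$, so $\mathbb P((Y,u)\in\mathcal G)=1-o(1)$.

**Step 3: Build the tree.** Give each node at depth $l-1$ exactly $\lceil e^{R_l-R_{l-1}+2t}\rceil$ children. Label them independently from $p(y_l\mid y_{<l})$, where $y_{<l}$ consists of the ancestors' labels. The tree is independent of $(g,z)$. Each leaf defines a vector $y$, and the number $N_l$ of nodes at depth $l$ satisfies
$$R_l+2t\le\log N_l\le R_l+3lt.$$

Consider
$$Z=\frac1{N_\ell}\sum_{\text{leaves }y}e^{i_\ell(y,u)}\mathbf 1_{\mathcal G}(y,u).$$
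Its mean given $u$ is $\pi(u)=\mathbb P((Y,u)\in\mathcal G\mid u)$. Leaves sharing only the root give independent summands.

At most a fraction $1/N_l$ of ordered pairs of leaves have their last common ancestor at depth $l\ge1$. Given $u$ and the common labels, the two summands are independent, and each has mean at most $e^{i_l}\mathbf 1\{i_l\le R_l+t\}$. Since $e^{i_l}$ has mean one under $p(y_{\le l})$, their product has mean at most $e^{R_l+t}$. Hence $\operatorname{Var}(Z\mid u)\le\ell e^{-t}$, and
$$\mathbb P(Z=0)\le\mathbb P(\pi(u)<\tfrac12)+4\ell e^{-t}=o(1).$$

Keep only the leaves in $\mathcal T$. The event $\mathcal E$ that some leaf is kept depends only on the tree and has probability $1-o(1)$. From now on, condition on $\mathcal E$.

Let $F=\log\sum_{\text{kept }y}e^{\langle y,u\rangle}$. If $Z>0$, then $F\ge\mu-t$. In all cases $F\ge-\sqrt{\mathsf P_\epsilon+t}\,\|h\|$. Since $\mu=O(d)$, Cauchy–Schwarz gives
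$$\mathbb EF\ge\mu-o(d).\tag{6}$$

**Step 4: Compare attention with the channel.** Let $\tilde Y$ be a kept leaf drawn with the softmax weights. Let $\tilde p(\cdot\mid u)$ be its law averaged over the tree, and $\mathcal H\ge0$ the expected entropy of the weights. Put
$$K_l=\mathbb E\,\mathrm{KL}\big(\tilde p(y_{\le l}\mid u)\,\|\,p(y_{\le l}\mid u)\big),\qquad\Delta_j=\mathbb E\langle\tilde Y_j,u_j\rangle-\mathbb E\langle Y_j,u_j\rangle .$$
A log partition function equals mean score plus entropy, so
$$\mathbb EF=\mu+\sum_j\Delta_j+\mathcal H.\tag{7}$$

Given $u$, compare two laws on pairs consisting of a tree and a node at depth $l$. The first uses the conditioned tree and the ancestor of the attended leaf. The second uses the unconditioned tree and an independent uniform node. The divergence of the first from the second is $\log(N_l/\mathbb P(\mathcal E))$ minus the mean entropy of the ancestor given the tree. Under the second law, the labels along the path have density $p(y_{\le l})$. For large $d$, data processing gives
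$$\mathbb E\,\mathrm{KL}\big(\tilde p(y_{\le l}\mid u)\,\|\,p(y_{\le l})\big)\le\log(2N_l)-\mathcal H\,\mathbf 1\{l=\ell\}.$$
The left side equals $K_l+\mathbb E\,i_l(\tilde Y,u)$. Since $\tilde Y\in\mathcal T$, equation (5) gives $\mathbb E\,i_l(\tilde Y,u)\ge R_l+\sum_{j\le l}\alpha_j\Delta_j-t$. Therefore
$$K_l\le o(d)-\sum_{j\le l}\alpha_j\Delta_j-\mathcal H\,\mathbf 1\{l=\ell\}.\tag{8}$$

Let $c_l=1/\alpha_l-1/\alpha_{l+1}>0$ for $l<\ell$, and $c_\ell=1/\alpha_\ell$. Then $\sum_{l\ge j}c_l=1/\alpha_j$. The constraint $C\preceq S$ enters here, through $c_\ell\ge1$. Summing (8) with these weights and using (7) and (6), we obtain
$$K_\ell\le\sum_lc_lK_l\le o(d)-\sum_j\Delta_j-\mathcal H=o(d)-(\mathbb EF-\mu)\le o(d).$$

The law of $\tilde Y$ given $(g,z)$ depends only on $u$. By Lemma 2.3, we can couple $\tilde X=S^{1/2}\tilde Y$ with $X^\circ$, conditionally on $(g,z)$, so that
$$\mathbb E\|\tilde X-X^\circ\|^2\le2aK_\ell=o(d).\tag{9}$$

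**Step 5: Compute the risk.** Let $A$ be the attention map of the kept tokens, and set
$$\Psi(x)=\|Vx-Tg\|^2-\langle Vx,VH_\epsilon^{-1}h\rangle .$$
For each fixed tree, Lemma 2.2 gives $\mathbb E\operatorname{Cov}(\tilde X\mid h)=\mathbb E[\tilde Xh^\top]H_\epsilon^{-1}$. The bias–variance decomposition then yields
$$\mathbb E\|VA(h)-Tg\|^2=\mathbb E\Psi(\tilde X).$$
Average over the tree. By (9) and Cauchy–Schwarz, the result is within $o(d)$ of
$$\mathbb E\Psi(X^\circ)=\|VCB-T\|_F^2+\epsilon^2\|VC\|_F^2+\operatorname{tr}\big(V(S-C)V^\top\big)=\mathsf D+O(\epsilon d).$$

**Step 6: Remove the auxiliary noise.** The loss is nonnegative, and $\|z\|\le2\sqrt d$ with probability $1-o(1)$. We can therefore fix a tree and such a $z$ with
$$\mathbb E_g\|VA(Bg+\epsilon z)-Tg\|^2\le\mathsf D+O(\epsilon d)+o(d).$$
This is attention with score offsets $b_i=\epsilon\langle x_i,z\rangle$, where $b:=\max_i|b_i|=O(\epsilon d)$.

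Drop the offsets and repeat each token $x_i$ exactly $\lceil d\,e^{b_i+b}\rceil$ times. For every query, the total weight of each token changes by a factor between $(1+1/d)^{-1}$ and $1+1/d$. The output moves by at most $\kappa\max_i\|x_i\|/d=o(1)$. The final length satisfies
$$\log N\le\log N_\ell+\log(2d)+2b\le\mathsf I+O(\epsilon d)+o(d),$$
and every token has $\|x_i\|^2\le\mathsf P+O(\epsilon d)+o(d)$. Choose $\epsilon$ small and then $d$ large. ∎

## D Complete Proof of Theorem 4.4

Multiplying tokens and queries by $\sqrt\beta$ reduces the problem to $\beta=1$. Let $p_0$ be the density of $q_1$.

**Step 1: Achievability.** Run Steps 2–4 of Appendix C with $\ell=1$, $C=S=\mathrm{Id}$, $u=h=q$ and $Y=q+\xi$. Those steps used Gaussianity of $u$ only to show that $\mathcal G$ is likely.

Here the tested quantities are sums of i.i.d. integrable variables. To check integrability, note that $p_0*\varphi\le1$, while Jensen's inequality gives $\log(p_0*\varphi)(y)\ge-O(1+y^2)$. By the weak law of large numbers, we may choose $t\to\infty$ with $t=o(d)$ so that $\mathcal G$ has probability $1-o(1)$. We obtain random prompts with
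$$\log N\le dr_c+o(d),\qquad\mathbb E\|\tilde X-(q+\xi)\|^2=o(d).$$

Put $\sigma(q)_j=-p_0'(q_j)/p_0(q_j)$, so that $\mathbb E\|\sigma(q)\|^2=O(d)$. Integration by parts gives $\mathbb E\langle q,\sigma(q)\rangle=d$. For each fixed prompt, it also gives
$$\mathbb E\operatorname{tr}\operatorname{Cov}(\tilde X\mid q)=\mathbb E\operatorname{div}A(q)=\mathbb E\langle\tilde X,\sigma(q)\rangle .$$
The average risk is therefore
$$\mathbb E\big[\|\tilde X-q\|^2-\langle\tilde X,\sigma(q)\rangle\big]=d-d+o(d)=o(d).$$

**Step 2: Reduce the converse to one coordinate.** Suppose prompts have $\mathcal L=o(d)$ along a sequence of dimensions. Let $X$ be the attended token and $J$ an independent uniform coordinate. The coordinates of $q$ are i.i.d., so
$$\log N\ge I(q;X)\ge\sum_jI(q_j;X_j)\ge d\,I(q_J;X_J).\tag{10}$$

Condition on $J=j$ and on all query coordinates other than $q_j$. Given $q_j=w$, the law of $X_j$ is
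$$\nu_w(dx)=e^{wx-\chi(w)}\nu(dx).$$
Here $\nu$ is a finitely supported probability measure determined by the conditioning, and $\chi$ is its log moment generating function. The $j$-th output coordinate is $\chi'(w)$. Thus
$$\operatorname{err}(\nu):=\int(\chi'(w)-w)^2p_0(w)\,dw\qquad\text{satisfies}\qquad\mathbb E\operatorname{err}(\nu)=\mathcal L/d\to0 .$$

**Step 3: Identify the limiting channel.** Take any deterministic sequence of measures with $\operatorname{err}(\nu)\to0$. The density $p_0$ is bounded below on compact intervals and $\chi(0)=0$. By Cauchy–Schwarz, $\chi(w)\to w^2/2$ for every $w$.

The moment generating function of $\nu_w$ is $v\mapsto e^{\chi(w+v)-\chi(w)}$, which therefore tends to $e^{wv+v^2/2}$. So $\nu_w$ converges weakly to $\mathcal N(w,1)$. For bounded continuous $f$, dominated convergence gives
$$\iint f(w,x)\,\nu_w(dx)\,p_0(w)\,dw\longrightarrow\mathbb Ef(q_1,q_1+\xi_1).$$

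Since this holds along every such sequence, the two sides are uniformly close whenever $\operatorname{err}(\nu)$ is small. Their difference is always bounded. Averaging over the random $\nu$ of Step 2 shows that $(q_J,X_J)$ converges weakly to $(q_1,q_1+\xi_1)$.

Mutual information is lower semicontinuous under weak convergence. Hence (10) gives $\liminf d^{-1}\log N\ge r_c$, which proves the converse. ∎
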